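# Channel Diversity Raises the Breakdown Point of Polynomial-Time Sparse Demixing from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two row-sparse matrices from $Y=A_1X_1+A_2X_2$. In the worst case, convex $\ell_{2,1}$ minimization gains nothing from having several channels. We show that a polynomial-time nonconvex method does. For any dictionary that admits stable recovery and has a *null space property of rank $r$*, the method recovers all but $r-1$ independent combinations of the channels. Its running time is polynomial when $r$ and the constants in these assumptions are fixed.

Let $A_1$ be an $m\times n$ Gaussian matrix, let $A_2$ be orthogonal, and let an adversary choose $k$ nonzero rows of $X_1$ and $\rho m$ nonzero rows of $X_2$. The assumptions then hold with high probability at $m=O(k\log(en/k))$ for every fixed $\rho<\rho_r$, where $\rho_1\approx0.239$, $\rho_2\approx0.306$, $\rho_3\approx0.340$ and $\rho_r\to1/2$. Recovery is exact if no subspace of dimension $r-1$ contains more than $m/16$ nonzero rows of $X_2$. The convex program can still fail above $\rho_1$ under this condition. Above $\rho_r$, we prove a lower bound against low-degree polynomial tests for $m\ll\min(k^2,n)$. When $m$ is a large enough multiple of $n$, the condition with $r=3$ gives exact polynomial-time recovery for every fixed $\rho<1/2$, which is optimal. The algorithms use large enumerations and are not intended for practical use.

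## I. Introduction

We consider the separation of two row-sparse matrices $X_j\in\mathbb R^{n_j\times L}$, observed in $L$ channels through known dictionaries $A_j\in\mathbb R^{m\times n_j}$:
$$Y=A_1X_1+A_2X_2. \tag{1}$$
When $A_2$ is orthogonal, $X_2$ describes several kinds of corruption. *1) Faulty sensors:* $A_2=I$, and some sensors report a wrong vector, such as a wrong color. *2) Saturation and overflow:* the measurements themselves trigger the faults, so $X_2$ depends on $A_1$ and $X_1$. *3) Jamming:* $A_2$ is a frequency basis, and an opponent selects the bands. The last two cases call for worst-case guarantees. The largest fraction of nonzero rows of $X_2$ that a method always tolerates is its *breakdown point*.

Wen et al. [1] approach (1) through a penalized form of
$$\min\ \mu\|X_1\|_{2,q_1}^{q_1}+\|X_2\|_{2,q_2}^{q_2}\quad\text{subject to (1)}, \tag{2}$$
with $0\le q_1,q_2<1$. They prove convergence to critical points. In their experiments, nonconvexity helps, and so does joint treatment of the three color channels. They expect the second gain to grow with $L$. This leaves open whether an efficient method can guarantee such a gain, and how large it can be.

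We answer these questions in terms of two notions.

**Definition 1.** Let $r\le L$. A matrix $X_2\in\mathbb R^{m\times L}$ is *$r$-diverse* if no subspace of $\mathbb R^L$ of dimension $r-1$ contains more than $m/16$ of its nonzero rows. A number $\delta\in(0,1]$ is a *margin* if at most $m/16$ nonzero rows lie within distance $\delta$ of any such subspace.

By compactness, every $r$-diverse matrix has a margin. The condition involves no randomness and is vacuous for $r=1$. For $r=L=3$, it says that the color errors do not concentrate on one plane.

Next, let $g\sim N(0,I_r)$, and define $\tau_r$ and $\rho_r$ by
$$\mathbb E\big[\|g\|\,\mathbf 1\{\|g\|>\tau_r\}\big]=\tfrac12\mathbb E\|g\|,\qquad \rho_r=\mathbb P(\|g\|>\tau_r). \tag{3}$$
Equivalently, $\tau_r^2$ is the median of $\chi^2_{r+1}$. We have $1/2-1/\sqrt r<\rho_r<1/2$ (Appendix B).

| $r$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
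| $\rho_r$, rounded | 0.239 | 0.306 | 0.340 | 0.361 | 0.411 |

### A. Connections to Related Work

For one channel and Gaussian $A_1$, the $\ell_1$ decoder of [2] has breakdown point $\rho_1$. Dwork, McSherry and Talwar [3] proved this for dense signals, and Karmalkar and Price [4] for sparse ones. The global $\ell_q$ minimizer approaches $1/2$ as $q\to0$ [5], and [4] asks whether a polynomial-time algorithm can reach $1/2$. Rates and computational barriers under contaminated responses are studied in [6].

With several channels, uniform recovery by $\ell_{2,1}$ minimization requires the same null space property as with one channel [7]. Davies and Eldar [8] call such methods rank blind. The rank-aware methods of [8], [9], and the earlier decoder of [10], exploit linear independence among the nonzero rows. Their rank-dependent guarantees improve with the ratio of rank to sparsity, which tends to zero in our setting. The multichannel gains in [11], [12] concern signals drawn independently of the dictionary. In [13], a convex program approaches the fraction $1/2$ for long blocks, but its Gaussian matrix mixes all entries of all blocks. In (1), each channel is measured separately by the same dictionary.

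Several of our tools are borrowed. Determinant criteria and channel whitening appear in [14], [15]. Doubling a determinant by exchanging a column is the barycentric spanner technique of [16]. Our first search routine combines multiplicative weights [17] with enumeration, in the spirit of [18]. Our second enumerates a subspace found from Hermite moments, as in [19]. The lower bound uses the vanishing conditional moments of [20] in the low-degree framework [21]; see [22] for a related bound on sparse mixed regression.

### B. Contributions

First, we introduce a hierarchy of null space properties whose first level is the classical one. For stable dictionaries, each fixed level $r$ gives polynomial-time recovery up to an error of rank $r-1$ (Theorem 1). This result is deterministic and assumes no diversity.

Second, for Gaussian $A_1$, we recover every $k$-row-sparse signal from every $r$-diverse corruption of a fixed fraction $\rho<\rho_r$ of the rows, using $O(k\log(en/k))$ measurements (Theorem 2). With $O(n)$ measurements, $3$-diversity suffices for every fixed $\rho<1/2$ (Theorem 3). This answers the multichannel form of the question in [4] for diverse corruptions.

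Third, we prove corresponding limits. Diversity does not raise the breakdown point of the convex program, and no method passes $1/2$ (Theorem 4). Low-degree tests do not pass $\rho_r$ when $m\ll\min(k^2,n)$ (Theorem 5).

### C. Outline and Notations

Section II introduces the null space property, and Section III gives the algorithm. Section IV treats Gaussian dictionaries, Section V gives the lower bounds, and Section VI concludes.

*Notations:* $M_i$ is the $i$-th row of $M$, written as a column vector, and $M_S$ is the restriction to the rows in $S$. We write $\|M\|_{2,1}=\sum_i\|M_i\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. *Polynomial time* means polynomially many real arithmetic operations, linear programs and symmetric eigendecompositions of polynomial size. The algorithms are given the sparsity bounds and the constants in their assumptions.

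## II. Null Space Property of Rank $r$

Absorb the weight $\mu$ by setting
$$A=[A_1/\mu,\ A_2],\qquad X=\begin{bmatrix}\mu X_1\\X_2\end{bmatrix},\qquad N=n_1+n_2.$$
Then $Y=AX$. A set $S\subseteq\{1,\dots,N\}$ is *admissible* if it has at most $k_j$ indices in block $j$, for $j=1,2$. For a matrix or vector $X$, put
$$\sigma(X)=\min_{S\text{ admissible}}\|X_{S^c}\|_{2,1}.$$
This nonconvex penalty is computed by sorting. It satisfies $\sigma(XW)\le\|W\|\,\sigma(X)$.

We call $A$ *$\kappa$-stable*, with $\kappa\ge1$, if
$$\|h\|_1\le\kappa\|h_{(S\cup S')^c}\|_1\quad\text{for all }h\in\ker A\text{ and all admissible }S,S'. \tag{4}$$
This is the usual condition for the existence of a stable decoder, however expensive [23]. It implies
$$\|x-x'\|_1\le\kappa\big(\sigma(x)+\sigma(x')\big)\quad\text{whenever }Ax=Ax'. \tag{5}$$

**Definition 2.** The matrix $A$ has the *null space property of rank $r$*, with constant $\gamma\in(0,1]$, if the following holds. For every admissible $S$ and every $H\in\mathbb R^{N\times r}$ of rank $r$ with $AH=0$, some nonzero seminorm $\psi$ on $\mathbb R^r$ satisfies
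$$\sum_{i\notin S}\psi(H_i)-\sum_{i\in S}\psi(H_i)\ge\gamma\sum_i\psi(H_i). \tag{6}$$

For $r=1$, this is the classical property. The property of rank $r$ implies that of rank $r+1$, since a seminorm may ignore a coordinate. For $r>1$, individual null vectors may violate the classical property, and $\psi$ may depend on $H$ and $S$. The algorithm must therefore search for the right penalty as well as for the signal.

## III. Proposed Algorithm

Suppose first that $L=r$. We seek channel combinations $w_1,\dots,w_r$, and nearly sparse representations $z_1,\dots,z_r$ of them, through the nonconvex program
$$\max_{W,Z}\ |\det W|\quad\text{subject to}\quad AZ=YW,\quad \sigma(z_j)\le1\ \ (1\le j\le r). \tag{7}$$
Here $w_j$ and $z_j$ are the columns of $W$ and $Z$. A large determinant forces a long column $w_j$. After normalization, (5) shows that this combination has been recovered accurately.

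Fix an accuracy $\varepsilon\in(0,1]$, put $\Lambda=1+\|A^\dagger Y\|_{2,1}$, and set
$$\alpha=\frac1{8r},\qquad R=2\kappa r,\qquad \xi=\frac{\gamma\alpha}{22R},\qquad \lambda=\frac{\gamma\alpha}{8R}. \tag{8}$$
Let $\mathcal B$ be a finite $\xi$-net of the unit ball of $\mathbb R^r$, contained in that ball.

### A. Exchange Algorithm

1. Start from $W=I/\Lambda$ and $Z=A^\dagger YW$.
2. Call a search routine on $Z$. It returns a list of matrices $Z'$ with $AZ'=AZ$.
3. Look for a listed $Z'$ and a vector $c\in4r\mathcal B$ with $\|c\|_\infty\ge2$ and $\sigma(Z'c)\le1$. If there is such a pair, choose a coordinate $j$ at which $c$ has magnitude at least $2$, and replace $(w_j,z_j)$ by $(Wc,Z'c)$.
4. Repeat steps 2 and 3 until no pair is found or some column of $W$ has length at least $\kappa/\varepsilon$. Return $(w_j,z_j)/\|w_j\|$ for a longest column $w_j$.

For $L>r$, run this procedure $L-r+1$ times. Each run is applied to $YQ$, where $Q\in\mathbb R^{L\times r}$ has orthonormal columns that are orthogonal to all combinations found so far. A returned unit vector $c$ gives the new combination $Qc$.

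### B. Seminorm Search

The routine builds a tree. Each node carries a probability distribution on the $2Nr$ matrices $V\in\mathbb R^{N\times r}$ whose only nonzero entry is $\pm R$. The root carries the uniform distribution.

At a node with mean $P$, solve the linear program
$$d=\min\{\|P-\widetilde P\|_1:A\widetilde P=0\},$$
and add $Z'=Z+\widetilde P$ to the list. The dual program gives a matrix $G_0$ with $\|G_0\|_\infty\le1$ and $\langle G_0,P\rangle=d$, whose columns are orthogonal to $\ker A$.

The node has one child for each nonempty $\mathcal C\subseteq\mathcal B$. Put
$$\psi_{\mathcal C}(z)=\max_{b\in\mathcal C}|\langle b,z\rangle|.$$
Let the $i$-th row of $G_{\mathcal C}$ be a vector $b\in\pm\mathcal C$ with $\langle b,Z'_i\rangle=\psi_{\mathcal C}(Z'_i)$. The child multiplies the probability of each $V$ by
$$1-\lambda\langle G_0+G_{\mathcal C},V\rangle/(2R)$$
and renormalizes. The depth of the tree is $\lfloor\lambda^{-2}\ln(2Nr)\rfloor+1$.

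**Theorem 1.** *Let $A$ be $\kappa$-stable and have the null space property of rank $r$ with constant $\gamma$. For every $L\ge r$ and every $X\in\mathbb R^{N\times L}$, the algorithm applied to $Y=AX$ returns orthonormal vectors $c_1,\dots,c_{L-r+1}$ and estimates $\hat x_j$ with*
$$\|\hat x_j-Xc_j\|_1\le\varepsilon+65\,\kappa r^{3/2}\gamma^{-1}\sigma(X). \tag{9}$$
*Its running time is $N^{C}\operatorname{poly}(m,L)\log(2\Lambda/\varepsilon)$, where $C=C(r,\gamma,\kappa)$.*

*Proof:* See Appendix A.

The second term in (9) covers compressible signals and, when $A_2=I$, dense noise.

**Remark 1.** Suppose that $\sigma(X)=0$. Call row $i$ *detected* if the $i$-th entry of some $\hat x_j$ exceeds $\varepsilon$ in magnitude. By (9), every detected row of $X$ is nonzero. Every undetected row lies within $2\varepsilon\sqrt L$ of the subspace orthogonal to all the $c_j$, which has dimension $r-1$.

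## IV. Multichannel Joint Recovery under Adversarial Corruption

From now on, $n_1=n$, $k_1=k$ and $k_2=\lfloor\rho m\rfloor$, with $1\le k\le n$. The rows of $A_1$ are $a_i^T/m$, where the $a_i$ are independent $N(0,I_n)$ vectors. The factor $1/m$ only fixes the units. The matrix $A_2$ is fixed and orthogonal. Multiplying (1) by $A_2^T$ preserves the law of $A_1$, so we take $A_2=I$.

### A. Sparse Signals

To obtain exact recovery, run the algorithm with $\varepsilon=1,\frac12,\frac14,\dots$. After each run, let $T$ be the set of detected rows in the second block. For each column $y$ of $Y$, solve
$$\min_x\ \mu\|x\|_1+\|(y-A_1x)_{T^c}\|_1. \tag{10}$$
Collect the solutions in $\widehat X_1$. Stop when $\widehat X_1$ has at most $k$ nonzero rows and $Y-A_1\widehat X_1$ has at most $\rho m$.

**Theorem 2.** *Fix $r\ge1$ and $0\le\rho<\rho_r$. There are positive constants $C,\theta,\gamma,\kappa$, depending only on $r$ and $\rho$, with the following property. If $m\ge Ck\log(en/k)$ and $\mu=\theta/\sqrt k$, then with probability at least $1-Ce^{-m/C}$:*

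*(a) The matrix $A$ satisfies the assumptions of Theorem 1.*

*(b) For every $L\ge r$, every $X_1$ with at most $k$ nonzero rows, and every $r$-diverse $X_2$ with at most $\rho m$ nonzero rows, the procedure returns $X_1$ and $X_2$ exactly. Its running time is polynomial in $m,n,L$ and $\log(2\Lambda/\delta)$, where $\delta$ is any margin of $X_2$.*

*Proof:* See Appendix B.

Both $X_1$ and $X_2$ may be chosen after seeing $A_1$. The algorithm does not need to know $\delta$, and the number of measurements does not depend on it.

### B. Three Channels at Constant Rate

When $m$ is a large multiple of $n$, second moments become usable. Take $k=n$, so that $X_1$ is unrestricted. Set $r=3$ and $\gamma=1$ in (8), and replace the seminorm search by the following *spectral search*.

The nodes of the tree are the listed matrices $Z'$, and the root is $Z$. At a node, let $s_i\in\mathbb R^3$ be $m$ times the $i$-th row of the second block of $Z'$. Let $B$ range over a $1/(20R)$-net, in operator norm, of the $3\times3$ matrices with $\|B\|\le3/\alpha$. Normalize $(1,Bs_i)$ to a unit vector $(\beta_{i0},\dots,\beta_{i3})$. For $1\le l,l'\le3$, form
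$$\phi_l=\frac1m\sum_i\beta_{i0}\beta_{il}\,a_i,\qquad M_{ll'}=\frac1m\sum_i\beta_{il}\beta_{il'}(a_ia_i^T-I). \tag{11}$$
Let $E$ be the span of the $\phi_l$ and of all eigenvectors of the $M_{ll'}$ whose eigenvalues have magnitude at least $1/200$.

For each $B$, let $\Gamma$ range over an $\alpha/1200$-net, in Frobenius norm, of the $n\times3$ matrices with columns in $E$ and $\|\Gamma\|_F\le2R$. Each choice gives a child
$$Z'+\begin{bmatrix}\mu\Gamma\\-A_1\Gamma\end{bmatrix}.$$
The depth of the tree is $\lceil(2400R/\alpha)^2\rceil$.

**Theorem 3.** *Fix $0\le\rho<1/2$. There are positive constants $C,\theta,\kappa$, depending only on $\rho$, with the following property. If $m\ge Cn$ and $\mu=\theta/\sqrt n$, then with probability at least $1-Ce^{-m/C}$, for all $L\ge3$, all $X_1$, and all $X_2$ with at most $\rho m$ nonzero rows:*

*(a) The algorithm returns $L-2$ orthonormal vectors $c_j$ and estimates with $\|\hat x_j-Xc_j\|_1\le\varepsilon$.*

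*(b) If $X_2$ is $3$-diverse with margin $\delta$, the procedure of Section IV-A returns $X_1$ and $X_2$ exactly.*

*The running time is at most $C$ times a polynomial of absolute degree in $m,n,L$ and, respectively, $\log(2\Lambda/\varepsilon)$ or $\log(2\Lambda/\delta)$.*

*Proof:* See Appendix C.

## V. Limits of Recovery

The first result shows that the convex program does not benefit from diversity, and that the range of $\rho$ in Theorem 3 is optimal.

**Theorem 4.** *Let $L\ge r$, and fix $X_1$.*

*(a) Suppose that $\rho>\rho_1$ and that the first column of $X_1$ is nonzero. With probability tending to one as $m\to\infty$, there is an $r$-diverse $X_2$ with at most $\rho m$ nonzero rows such that $(X_1,X_2)$ does not solve (2) with $q_1=q_2=1$ for any $\mu\ge0$.*

*(b) Suppose that $X_1$ has rank $r$ and $m\ge16r$. Almost surely, $X_1$ and $-X_1$ produce the same $Y$ under two $r$-diverse corruptions, each with at most $\lceil m/2\rceil$ nonzero rows.*

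*Proof:* See Appendix D.

The second result concerns the threshold $\rho_r$ in Theorem 2.

**Theorem 5.** *Fix $L=r$ and $\rho_r<\rho<1/2$, and let $r\le k\le n$. There is a distribution $\mathsf P$ on instances of (1), with Gaussian $A_1$ and $k$-row-sparse $X_1$, that has two properties.*

*(a) With probability tending to one as $m\to\infty$, the matrix $X_2$ is $r$-diverse and has at most $\rho m$ nonzero rows.*

*(b) Let $\mathsf Q$ make $A_1$ and $Y$ independent, with their marginals under $\mathsf P$. Let $F(A_1,Y)$ be a polynomial of degree at most $D$ in $A_1$, whose coefficients are square-integrable functions of $Y$. If*
$$\omega:=8r^4D\sqrt{\frac{m}{\min(k^2,n/2)}}\le\frac12,$$
*then*
$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F|\le2\omega\sqrt{\operatorname{Var}_{\mathsf Q}F}. \tag{12}$$

*Proof:* See Appendix E.

Under $\mathsf Q$, almost surely no $k$-row-sparse matrix fits more than $k$ rows of $Y$. For $m>2k$, an exact decoder would therefore distinguish $\mathsf P$ from $\mathsf Q$. If $m\le\min(k^2,n)^{1-\epsilon}$ for a fixed $\epsilon>0$, then (12) tends to zero, relative to the standard deviation, even for polynomially large $D$. This is a standard form of evidence for computational hardness [21]. It is not a lower bound against all polynomial-time algorithms.

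## VI. Conclusions

For stable dictionaries, a null space property of fixed rank $r$ allows all but $r-1$ combinations of the channels to be recovered in polynomial time. For Gaussian $A_1$ and $r$-diverse corruptions, this gives exact recovery below $\rho_r$ from $O(k\log(en/k))$ measurements, with a matching low-degree barrier when $m\ll\min(k^2,n)$. With $O(n)$ measurements, $3$-diversity gives the optimal breakdown point $1/2$.

These results confirm, in a worst-case Gaussian model, the expectation of [1] that more channels give a larger gain. We have not shown that the first-order algorithms of [1] attain these thresholds, and the numerical thresholds are not claimed for the DCT dictionary.

## Appendix A: Proof of Theorem 1

Take $L=r$ for now. Call a list *good for $X'$* if it contains a matrix $Z'$ such that
$$\|Z'-X'\|_1\le11R,\qquad \|(Z'-X')u\|_1\le\alpha\quad\text{for some unit vector }u.$$

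**Lemma 1.** *Let $A$ be $\kappa$-stable, let $(W,Z)$ be feasible for (7), and suppose that $\sigma(XW)\le\gamma\alpha/8$. Then $\|Z-XW\|_1\le R$, and step 3 finds a pair whenever the list is good for $XW$.*

**Lemma 2.** *Let $A$ satisfy Definition 2. If $AX'=AZ$, $\|Z-X'\|_1\le R$ and $\sigma(X')\le\gamma\alpha/8$, then the seminorm search returns a list that is good for $X'$.*

**Proof of Lemma 1:** By (5), $\|z_j-Xw_j\|_1\le2\kappa$ for each $j$. Summing gives the first claim.

Let $Z'$ and $u$ witness that the list is good, and choose $b\in\mathcal B$ with $\|b-u\|\le\xi$. Then
$$\sigma(Z'b)\le\|(Z'-XW)b\|_1+\sigma(XWb)\le\alpha+11R\xi+\alpha/8\le2\alpha.$$
Since $4r=1/(2\alpha)$, the vector $c=4rb$ has $\sigma(Z'c)\le1$. Also $\|b\|\ge1/2$, so $\|c\|_\infty\ge2\sqrt r\ge2$. ∎

**Proof of Lemma 2:** We use the multiplicative weights bound [17, Theorem 2.1 and Corollary 2.2]. Start from the uniform distribution $p^1$ on $M$ objects. At step $t$, multiply by $1-\lambda f^t$ and renormalize, where $f^t\in[-1,1]^M$ and $0<\lambda\le1/2$. Then every distribution $p$ satisfies
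$$\sum_{t=1}^s\langle f^t,p^t-p\rangle\le\lambda s+\frac{\ln M}{\lambda}. \tag{13}$$

Put $\Delta=X'-Z$. Then $A\Delta=0$ and $\|\Delta\|_1\le R$, so $\Delta$ is the mean of some distribution $p$ on our $2Nr$ matrices. At any node, put $H=Z'-X'=\widetilde P-\Delta$. Since $d\le\|P\|_1\le R$, we have $\|H\|_1\le3R$.

Suppose that the list is not good. Then, at every node, $\|Hu\|_1>\alpha$ for all unit $u$. In particular, $H$ has rank $r$. Let $S$ attain $\sigma(X')$, and take $\psi$ from (6), scaled so that its maximum on the unit sphere is $1$.

Write $\psi(z)=\max_{b\in K}\langle b,z\rangle$, where $K$ is a symmetric compact subset of the unit ball that contains a unit vector $u$. Then
$$\sum_i\psi(H_i)\ge\|Hu\|_1>\alpha.$$
Let $\mathcal C$ consist of the points of $\mathcal B$ within distance $\xi$ of $K$. This gives $|\psi_{\mathcal C}(z)-\psi(z)|\le\xi\|z\|$ for all $z$.

Each row $b$ of $G_{\mathcal C}$, say the $i$-th, satisfies both
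$$\langle b,H_i\rangle\ge-\psi_{\mathcal C}(H_i)$$
and
$$\langle b,H_i\rangle=\psi_{\mathcal C}(Z'_i)-\langle b,X'_i\rangle\ge\psi_{\mathcal C}(H_i)-2\|X'_i\|.$$
Use the first inequality on $S$ and the second on $S^c$. By (6),
$$\langle G_{\mathcal C},H\rangle\ge\gamma\alpha-3R\xi-2\sigma(X')\ge\gamma\alpha/2.$$
Since $\langle G_0,\Delta\rangle=0$ and $\|G_{\mathcal C}\|_\infty\le1$,
$$\langle G_0+G_{\mathcal C},P-\Delta\rangle=d+\langle G_{\mathcal C},P-\widetilde P\rangle+\langle G_{\mathcal C},H\rangle\ge\gamma\alpha/2. \tag{14}$$

Follow this choice of child from the root to a leaf, at depth $s$. The costs $f^t(V)=\langle G_0+G_{\mathcal C},V\rangle/(2R)$ lie in $[-1,1]$. By (14), each term on the left of (13) is at least $2\lambda$. Hence $s\le\lambda^{-2}\ln(2Nr)$, which contradicts the choice of depth. ∎

**Proof of Theorem 1:** The initial pair is feasible for (7). Each exchange preserves feasibility and multiplies $|\det W|$ by at least $2$. By Hadamard's inequality, there are at most $r\log_2(\kappa\Lambda/\varepsilon)+1$ exchanges. Each search tree has constant branching and depth $O(\log N)$, so it has at most $N^C$ nodes.

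Let $w$ be a longest column at termination, and let $(c,\hat x)$ be the output. By (5),
$$\|\hat x-Xc\|_1\le\kappa/\|w\|+\kappa\sigma(X). \tag{15}$$
If $\|w\|\ge\kappa/\varepsilon$, this gives (9). Otherwise step 3 found no pair, and Lemmas 1 and 2 imply
$$\frac{\gamma}{64r}<\sigma(XW)\le\sqrt r\,\|w\|\,\sigma(X).$$
Substitution in (15) again gives (9).

For $L>r$, apply this argument to each $XQ$. We have $\sigma(XQ)\le\sigma(X)$ and $\|A^\dagger YQ\|_{2,1}\le\|A^\dagger Y\|_{2,1}$. A suitable $Q$ exists as long as at most $L-r$ combinations have been found. ∎

## Appendix B: Proof of Theorem 2

We first verify the bounds on $\rho_r$. Let $\epsilon=\operatorname{sign}(\tau_r-\|g\|)$. By (3), $\mathbb E[\epsilon\|g\|]=0$. Thus
$$\tau_r(1-2\rho_r)=\mathbb E\big|\tau_r-\|g\|\big|>0,$$
and
$$(1-2\rho_r)\,\mathbb E\|g\|=\mathbb E\big[\epsilon(\mathbb E\|g\|-\|g\|)\big]\le\sqrt{\operatorname{Var}\|g\|}\le1.$$
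Since $\mathbb E\|g\|\ge\sqrt{2r/\pi}$, we obtain $1/2-1/\sqrt r<\rho_r<1/2$.

In the next two lemmas, $m\ge Ck\log(en/k)$, and the conclusions hold with probability at least $1-Ce^{-m/C}$. The constant $C$ depends only on the fixed parameters.

**Lemma 3.** *Fix $d$, $\theta\in(0,1)$ and a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Let $g\sim N(0,I_d)$. Every $U\in\mathbb R^{n\times d}$ with $U^TU=I$ satisfies*
$$\Big|\frac1m\sum_if(U^Ta_i)-\mathbb Ef(g)\Big|\le\theta+\frac{\theta}{2\sqrt k}\|U\|_{2,1}. \tag{16}$$

**Lemma 4.** *Fix $r$ and $\rho<1/2$, and let $\mu=\theta/\sqrt k$ with $\theta=\theta(r,\rho)$ small enough.*

*(i) The matrix $A$ is $\kappa$-stable with $\kappa=4/(1/2-\rho)^2$.*

*(ii) If $\rho<\rho_r$, then $A$ satisfies Definition 2 with a constant $\gamma=\gamma(r,\rho)$.*

*(iii) Let $|S|\le k$, and let $T,T'$ be disjoint with $|T\cup T'|\le m/2$ and $|T'|\le m/16$. Every $u\ne0$ satisfies*
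$$\mu\|u_S\|_1+\|(A_1u)_{T'}\|_1<\mu\|u_{S^c}\|_1+\|(A_1u)_{(T\cup T')^c}\|_1.$$

**Proof of Lemma 3:** Put $s=\min(n,\lceil36k/\theta^2\rceil)$. An $m\times s$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [24, Chapter 9]. A union bound over supports therefore gives
$$\frac1m\sum_i\langle a_i,u\rangle^2\le4\|u\|^2$$
for all $s$-sparse $u$.

For arbitrary $U$, define $\Phi(U)=\frac1m\sum_if(U^Ta_i)-\mathbb Ef(U^Ta_1)$. If $V$ has at most $s$ nonzero rows, the Cauchy–Schwarz inequality gives
$$|\Phi(U+V)-\Phi(U)|\le3\|V\|_F. \tag{17}$$
For a fixed $U$ with $\|U\|_F\le\sqrt d$, Gaussian concentration gives
$$\mathbb P(|\Phi(U)|>\theta/2)\le2e^{-m\theta^2/(8d)}.$$
Take a $\theta/6$-net of this Frobenius ball on each row support of size $s$. There are at most $\binom ns(1+12\sqrt d/\theta)^{sd}$ points in total. A union bound and (17) show that $|\Phi(U)|\le\theta$ for every $s$-row-sparse $U$ in the ball.

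If $s=n$, we are done. Otherwise, split the rows of $U$ into blocks $S_1,S_2,\dots$ of size $s$, in decreasing order of norm. Then $\sum_{j\ge2}\|U_{S_j}\|_F\le\|U\|_{2,1}/\sqrt s$. Applying (17) to each block after the first proves (16). ∎

**Proof of Lemma 4:** Every null matrix has the form
$$H=\begin{bmatrix}\mu U\\-A_1U\end{bmatrix}.$$
In (i) and (iii), normalize $U=u$ to a unit vector and put $d=1$. In (ii), $U$ has rank $d=r$. Choosing $\psi(z)=\|(U^TU)^{-1/2}z\|$ reduces (6) to the case where $U^TU=I$ and $\psi$ is Euclidean.

Put $t_i=U^Ta_i$ and $v=\mu\|U\|_{2,1}$. The error in (16) is then $\theta+v/2$. We apply Lemma 3 to finitely many functions. The Euclidean norm gives
$$\|H\|_{2,1}\le2\sqrt d+3v/2. \tag{18}$$
By Cauchy–Schwarz, any $k$ rows of $\mu U$ have total norm at most $\theta\sqrt d$. We also use, for scalar Gaussian $g$,
$$\mathbb E\min(|g|,b)=\int_0^b\mathbb P(|g|>x)\,dx\ge b-\frac{b^2}{\sqrt{2\pi}}. \tag{19}$$

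(i) Put $b=1/2-\rho$. Remove at most $2k$ entries from the first block of $H$ and at most $2\rho m$ from the second. By (16) and (19), the remaining $\ell_1$ norm is at least
$$v-2\theta+\frac1m\sum_i\min(|t_i|,b)-2\rho b\ \ge\ b^2-3\theta+v/2.$$
For $\theta\le b^2/6$, comparison with (18) proves (4) with $\kappa=4/b^2$.

(ii) Let $f(z)=2\min(\|z\|,\tau_r)-\|z\|$. This function is $1$-Lipschitz, and (3) gives $\mathbb Ef(g)=2\tau_r\rho_r$. Moreover,
$$\|z\|\ge f(z),\qquad -\|z\|\ge f(z)-2\tau_r.$$
Put $\eta=\tau_r(\rho_r-\rho)$. The left side of (6) is at least
$$v-2\theta\sqrt r+\frac1m\sum_if(t_i)-2\tau_r\rho\ \ge\ 2\eta-3\theta\sqrt r+v/2.$$
For $3\theta\sqrt r\le\eta$, comparison with (18) proves (6) with $\gamma=\min\{\eta/(2\sqrt r),1/3\}$.

(iii) Let $f(t)=\min(|t|,2/3)-(|t|-2)_+$. By (19) and $\mathbb E(|g|-2)_+<0.017$, we have $\mathbb Ef(g)>0.472$. Pointwise,
$$|t|\ge f(t),\qquad 0\ge f(t)-\tfrac23,\qquad -|t|\ge f(t)-\tfrac23-2.$$
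Apply these on $(T\cup T')^c$, $T$ and $T'$, respectively. The right side of the claimed inequality exceeds its left side by at least
$$v-2\theta+\frac1m\sum_if(t_i)-\frac13-\frac18\ >\ 0.01-3\theta+v/2.$$
This is positive for $\theta\le1/300$. ∎

**Proof of Theorem 2:** Part (a) is Lemma 4(i) and (ii).

In part (b), $\sigma(X)=0$. By Remark 1, $T$ contains only corrupted rows. Let $T'$ be the set of the other corrupted rows. Once $2\varepsilon\sqrt L\le\delta$, Remark 1 and Definition 1 give $|T'|\le m/16$. Lemma 4(iii) and the triangle inequality then show that the true column of $X_1$ is the unique solution of (10).

The procedure therefore stops after $O(\log(2L/\delta))$ runs. By (5), any output that passes the stopping test is correct. ∎

## Appendix C: Proof of Theorem 3

**Lemma 5.** *Let $J=10^6$. If $m\ge Cn$, the following hold with probability at least $1-Ce^{-m/C}$.*

*(i) $\|\frac1m\sum_ia_ia_i^T\|\le1.001$, and $\|A_1u\|_1\ge\|u\|/2$ for all $u$.*

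*(ii) If $V\in\mathbb R^{n\times3}$ has orthonormal columns and $|\mathcal I|\ge m/2$, then*
$$\frac1m\sum_{i\in\mathcal I}(1+\|V^Ta_i\|^2)\ge1.1.$$

*(iii) For all weights $|b_i|\le1$, the matrix $\frac1m\sum_ib_i(a_ia_i^T-I)$ has fewer than $2J$ eigenvalues of magnitude at least $1/200$.*

**Lemma 6.** *On the event of Lemma 5, the spectral search has a number of nodes bounded in terms of $\kappa$ alone. If $AX'=AZ$, $\|Z-X'\|_1\le R$ and $\sigma(X')=0$, its list is good for $X'$.*

**Proof of Lemma 5:** With $k=n$, the error in (16) is at most $\theta(1+\sqrt d)$. So, for large $C$, the empirical mean of any fixed Lipschitz function is as close to its expectation as we wish, uniformly over orthonormal frames.

Part (i) follows from the Gaussian norm bound used above and from $\mathbb E|g|>1/2$.

For (ii), let $F_d$ be the distribution function of $\chi_d^2$. Then
$$\mathbb E(9/4-\chi_3^2)_+=\tfrac94F_3(9/4)-3F_5(9/4)=0.5158\ldots,$$
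so the corresponding empirical means are at most $0.52$. Sum the inequality
$$1+\|t\|^2\ge\tfrac{13}4-(\tfrac94-\|t\|^2)_+$$
over $\mathcal I$. This gives the lower bound $13/8-0.52>1.1$.

For (iii), we have $\mathbb E\min(\chi_J^2,J)\ge J-\sqrt{J/2}>0.999J$. Hence $\frac1m\sum_i\min(\|V^Ta_i\|^2,J)\ge0.999J$ for every orthonormal $J$-frame $V$. Using (i) and $|x-J|=x+J-2\min(x,J)$, we get
$$\frac1m\sum_i\big|\|V^Ta_i\|^2-J\big|\le0.003J.$$
Thus the matrix $M$ in (iii) satisfies $|\operatorname{tr}(V^TMV)|<J/200$ for every such frame. It cannot have $J$ eigenvalues of one sign and magnitude at least $1/200$. ∎

**Proof of Lemma 6:** By Lemma 5(iii), $\dim E\le3+18J$ at every node. Both the branching and the depth are therefore bounded.

At a node, write
$$Z'-X'=\begin{bmatrix}-\mu U\\A_1U\end{bmatrix}.$$
Passing to a child replaces $U$ by $U-\Gamma$. At the root, Lemma 5(i) gives $\|U\|_F\le2R$. On the set $\mathcal I$ of zero rows of the second block of $X'$, we have $s_i=U^Ta_i$. This set has at least $m/2$ elements.

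Consider a node with $\|U\|_F\le2R$ and $\|Uu\|\ge\alpha/3$ for all unit $u$. Put
$$B_0=(U^TU)^{-1/2},\qquad V=UB_0,\qquad t_i=V^Ta_i.$$
Choose $B$ in the net with $\|B-B_0\|\le1/(20R)$. For $i\in\mathcal I$, we have $s_i=B_0^{-1}t_i$, so $\|Bs_i-t_i\|\le\|t_i\|/10$.

The projection of $(1,t_i)$ onto the line through $(1,Bs_i)$ therefore has squared length at least $0.99(1+\|t_i\|^2)$. Rows outside $\mathcal I$ contribute nonnegative squares. By Lemma 5(ii),
$$\frac1m\sum_i\Big(\beta_{i0}+\sum_{l=1}^3\beta_{il}\langle a_i,v_l\rangle\Big)^2\ge1.089,$$
where the $v_l$ are the columns of $V$. Expand the square, and use $V^TV=I$ and $\sum_{l=0}^3\beta_{il}^2=1$. This gives
$$2\sum_l\langle\phi_l,v_l\rangle+\sum_{l,l'}v_l^TM_{ll'}v_{l'}\ge0.089. \tag{20}$$

Let $\Pi$ be the orthogonal projection onto $E$, and put $p=\|\Pi V\|_F$. Lemma 5(i) gives $\|\phi_l\|\le1$ and $\|M_{ll'}\|\le3$. Split each $M_{ll'}$ into its large and small spectral parts. The left side of (20) is then at most
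$$6p+9(3p^2+1/200).$$
Hence $p>1/200$, and $\|\Pi U\|_F\ge\alpha/600$. Choose $\Gamma$ within $\alpha/1200$ of $\Pi U$. Then
$$\|U-\Gamma\|_F^2=\|U\|_F^2-\|\Pi U\|_F^2+\|\Pi U-\Gamma\|_F^2\le\|U\|_F^2-3(\alpha/1200)^2.$$

This decrease cannot continue for the full depth of the tree. So some node has $\|U\|_F\le2R$ and $\|Uu\|<\alpha/3$ for a unit vector $u$. For every $c$, Lemma 5(i) and $\mu\sqrt n\le1$ give $\|(Z'-X')c\|_1\le3\|Uc\|$. Consequently $\|(Z'-X')u\|_1\le\alpha$ and $\|Z'-X'\|_1\le6\sqrt3R\le11R$. ∎

**Proof of Theorem 3:** Lemma 4(i) and (iii) hold for every $\rho<1/2$. Since $\sigma(X)=0$, Lemmas 1 and 6 show that step 3 always finds a pair. The exchange algorithm thus ends with a column of length at least $\kappa/\varepsilon$, and (15) proves (a). Part (b) follows from (a) as in the proof of Theorem 2. Each search has a bounded number of nodes, which gives the running time. ∎

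## Appendix D: Proof of Theorem 4

(a) Let $x$ be the first column of $X_1$. By scaling, assume $\|x\|=1$, and put $t_i=\langle a_i,x\rangle$. Choose $\tau<\tau_1$ with $\mathbb P(|g|>\tau)<\rho$, and let $T=\{i:|t_i|>\tau\}$. By (3) and the law of large numbers, with probability tending to one,
$$|T|\le\rho m,\qquad \sum_{i\notin T}|t_i|<\sum_{i\in T}|t_i|.$$
Let $X_2$ have first-column entries $-t_i/m$ for $i\in T$, and zeros elsewhere.

Now set the first column of $X_1$ to zero and add $A_1x$ to the first column of $X_2$. This preserves $Y$, does not increase $\|X_1\|_{2,1}$, and strictly decreases $\|X_2\|_{2,1}$. The strict decrease survives a small generic perturbation of the original rows in $T$. After that perturbation, any $r$ nonzero rows are independent, so $X_2$ is $r$-diverse for $m\ge16r$.

(b) Almost surely, any $r$ rows of $A_1X_1$ are independent. Form $Y$ by changing the sign of $\lfloor m/2\rfloor$ of these rows. Both $Y-A_1X_1$ and $Y+A_1X_1$ are $r$-diverse and have at most $\lceil m/2\rceil$ nonzero rows. ∎

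## Appendix E: Proof of Theorem 5

*The corruption.* Let $t\sim N(0,I_r)$ and $M=\frac12\mathbb E\|t\|$. Draw an independent radius $\zeta\in[0,\tau_r]$ with
$$\mathbb P(\zeta\in K)=\mathbb E\big[\|t\|\mathbf 1\{\|t\|\in K\}\big]/M\qquad(K\subseteq[0,\tau_r]).$$
Set $y=t$ if $\|t\|\le\tau_r$, and $y=-\zeta t/\|t\|$ otherwise. Thus large measurements wrap around, as in an overflow. For $u$ uniform on the sphere and any bounded measurable $f$, (3) gives
$$\mathbb E[tf(y)]=M\,\mathbb E[uf(\zeta u)]+M\,\mathbb E[uf(-\zeta u)]=0.$$

Finally, with probability $(\rho-\rho_r)/2$, replace $y$ by an independent standard Gaussian vector, so that not every row obeys an algebraic relation. We still have $\mathbb E[t\mid y]=0$, and $\mathbb P(y\ne t)<\rho$.

*The signal.* Draw $V\in\mathbb R^{k\times r}$ uniformly among matrices with orthonormal columns, conditioned on all squared row norms being less than $2r/k$. This event has positive probability. Indeed, it is open and contains a matrix whose columns are constant on disjoint sets of size $\lfloor k/r\rfloor$.

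Take $k$ disjoint blocks of $b=\lfloor n/k\rfloor$ indices. Form $X_1$ by placing row $j$ of $V$, with an independent random sign, at a uniform position in block $j$. Apply the corruption independently to each $t_i=X_1^Ta_i$, and let $y_i/m$ be the rows of $Y$.

The vectors $y_i-t_i$ are independent and rotation invariant. Almost surely, any $r$ nonzero ones are linearly independent. Together with the law of large numbers, this proves (a).

*The overlap.* Let $X_1'$ be an independent copy of $X_1$, and put $\nu=\min(k,\sqrt{n/2})$. Given $V$ and $V'$, an entry of $X_1^TX_1'$ has the form $z=\sum_{j=1}^k\epsilon_jv_j$. Here $|v_j|\le2r/k$, and the $\epsilon_j\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability $1/b$.

Since $\cosh x-1\le x^2$ on $[-1,1]$ and $kb\ge n/2$,
$$\mathbb E e^{\pm\nu z/(2r)}\le e^{\nu^2/(kb)}\le e.$$
Thus $\mathbb E|z|^d\le2e\,d!\,(2r/\nu)^d\le(4rd/\nu)^d$ for $d\ge2$. Minkowski's inequality over the $r^2$ entries gives
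$$\mathbb E\|X_1^TX_1'\|^d\le(4r^3d/\nu)^d. \tag{21}$$

*The Hermite expansion.* Define symmetric tensors $\mathcal H_j$ by
$$e^{\langle z,a\rangle-\|z\|^2/2}=\sum_{j\ge0}\frac{\langle\mathcal H_j(a),z^{\otimes j}\rangle}{\sqrt{j!}}.$$
In the standard orthonormal basis of symmetric tensors, the coordinates of $\mathcal H_j$ are the orthonormal Hermite polynomials of degree $j$. Put $\varphi_j(y)=\mathbb E[\mathcal H_j(t)\mid y]$. Then $\varphi_0=1$, $\varphi_1=0$, and
$$\mathbb E\|\varphi_j(y)\|^2\le\binom{j+r-1}{j}\le r^j.$$
Since $X_1^TX_1=I$, the generating function gives
$$\mathbb E[\mathcal H_j(a_i)\mid y_i,X_1]=X_1^{\otimes j}\varphi_j(y_i).$$

The law of $Y$ given $X_1$ does not depend on $X_1$. So, for $\mathbf j=(j_1,\dots,j_m)$,
$$\Xi_{\mathbf j}(Y):=\mathbb E_{\mathsf P}\Big[\bigotimes_i\mathcal H_{j_i}(a_i)\,\Big|\,Y\Big]=\mathbb E_{X_1}\bigotimes_iX_1^{\otimes j_i}\varphi_{j_i}(y_i).$$
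This vanishes if some $j_i=1$. Otherwise, put $d=\sum_ij_i$ and write the squared norm using the independent copy $X_1'$. We obtain
$$\mathbb E\|\Xi_{\mathbf j}\|^2\le r^d\,\mathbb E\|X_1^TX_1'\|^d.$$
The number of such indices with sum $d$ is at most $\sum_{1\le s\le d/2}\binom ms\binom{d-1}{s-1}\le2^dm^{d/2}$.

Expand $F$ in Hermite polynomials of the $a_i$. The term of degree zero has the same mean under $\mathsf P$ and $\mathsf Q$. The other coefficients have total squared $L^2$ norm at most $\operatorname{Var}_{\mathsf Q}F$. By Cauchy–Schwarz and (21),
$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F|^2\le\operatorname{Var}_{\mathsf Q}F\,\sum_{d=2}^D\Big(\frac{8r^4d\sqrt m}{\nu}\Big)^d\le2\omega^2\operatorname{Var}_{\mathsf Q}F.$$
This proves (12). ∎
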